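# DIRECT SEARCH ON NONSMOOTH FUNCTIONS WITH NOISE LARGER THAN THE STEP SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct search algorithm of Anderson and Ferris when the evaluation noise is large compared with the step size. We omit its expansion step and allow a prescribed number of failures before each contraction. The objective is globally Lipschitz and grows uniformly along rays outside a ball, but need not be differentiable. The errors are independent and have a smooth density. If the noise level is fixed and contractions are sufficiently delayed, the points at which they occur converge in distribution to a Gibbs measure. We find its temperature explicitly; it depends on the number of points in the search structure but not on their arrangement. If the noise decreases to zero more slowly than the step size, and the objective is convex or semialgebraic, then for suitable delays every cluster point is Clarke stationary with probability 1. One fixed simplex suffices. Without noise, the same algorithm can stop at a non-optimal kink of a convex function.

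## 1. Introduction.

Anderson & Ferris (2001) proposed a method for noisy optimization that repeatedly reflects a finite set of points through its apparently best member, and halves the set when no improvement is seen. For a continuously differentiable objective they prove convergence when the standard deviation of the noise is $O(h^{1+k_2})$, where $h$ is the step size and $k_2>0$. They remark that noise helps their proof, and they doubt that convergence is possible when the noise is large relative to $h$.

These two remarks suggest a question. Are there problems that the method solves *because* the noise is large? We show that there are, once contraction is delayed: noise can take the place of differentiability.

A direct search with finitely many directions may halt at a kink where each of its directions points uphill (Torczon 1991, Kolda, Lewis & Torczon 2003). The convergence results that we know for direct search on general nonsmooth functions avoid this by using directions that become dense in the sphere. This is so both for exact evaluations (Audet & Dennis 2006) and for noisy ones (Audet, Dzahini, Kokkolaras & Le Digabel 2021, Rinaldi, Vicente & Zeffiro 2024). Finite difference methods can instead smooth the objective by random displacements (Gupal 1977).

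The stochastic direct search analyses also make the noise small relative to the step. With independent errors, Rinaldi et al. use $h^{-2q}$ samples for each estimate, where $q>1$. The sequential test of Ding, Rinaldi & Vicente (2025) has an expected sample size bound of order $h^{-2-r}$ when the decrease being tested is of order $h^r$, $0<r\le2$.

That noise can act as a temperature is a known idea. Ball, Fink & Bowler (2003) observed that accepting the apparently better of two points approximates a thermal rule, and Li (2026) gives a small-step diffusion limit for this rule when both points are re-evaluated. Beyer & Arnold (2003) estimate the steady state of an evolution strategy on noisy quadratics. Gibbs limits and annealing for zeroth-order gradient descent are obtained in arXiv:2612.19924 (2026). In our setting the value at the best point is stored and reused, no detailed balance is imposed, and the objective is only Lipschitz.

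We prove two theorems, for Lipschitz objectives with a radial growth condition and for noise with a smooth density.

First, with constant noise and long enough delays, the points of contraction converge in distribution to the density proportional to $e^{-f/(\tau\sigma)}$ (Theorem 3.4). Here $\sigma$ is the scale of the noise. The explicit constant $\tau$ depends only on the noise density and the number of points.

Second, for convex or semialgebraic objectives, with noise decreasing to zero more slowly than $h$ and with suitable delays, every cluster point is Clarke stationary with probability 1 (Theorem 3.5). Dense directions are not needed, and with Normal errors the sample size may tend to infinity as slowly as we please. The price is a large number of iterations, and we claim no saving in total effort.

The main difficulty is that the mean move of the algorithm is a combination of finite differences, which near a kink need not resemble any subgradient. The remedy lies in the reflections. Every evaluated point is the center of a reflection that reverses the orientation of the structure, and this makes the small-scale part of the objective cancel on average (Lemma 3.2).

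## 2. Description of the algorithm.

Fix distinct vectors $s_1,\dots,s_m$ that span $\mathbb R^n$ and sum to zero. A *structure* of size $h$ is a pair $S=(c,\epsilon)$, with centroid $c$ and orientation $\epsilon=\pm1$. Its points are
$$x_j(S)=c+\epsilon hs_j,\qquad j=1,\dots,m.$$
Reflection through the $j$th point gives the structure
$$R_jS=(c+2\epsilon hs_j,\,-\epsilon).$$
Thus $R_j$ is an involution that preserves $x_j$ and reverses the orientation. Contraction about a point $v$ replaces each $x_j$ by $(x_j+v)/2$.

At level $l$ the size is $h_l=2^{-l}$. An evaluation at $x$ returns the apparent value $f(x)+\sigma_l\xi$, where the errors $\xi$ of different evaluations are independent with density $p$. The point of a structure with the lowest apparent value is its *pivot*. The algorithm uses positive integers $N_0,N_1,\dots$ and is shown in Figure 2.1.

```
for l = 0, 1, 2, ...
    repeat N_l times                              (one round)
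        evaluate all m points of S afresh; let v be the pivot
        loop
            let T be the reflection of S through v
            evaluate the m-1 points of T other than v
            if none improves on the stored value at v, exit loop
            set S = T and let v be its pivot
    contract S about v
```
FIG. 2.1. *The algorithm with delayed contraction*

When $N_l=1$ this is the Anderson–Ferris algorithm with its basic contraction and without expansions. (In their analysis, expansions eventually cease.) Some delay is essential in our regime. When the noise dominates, a round moves a distance of order $h_l$, and $\sum h_l$ is finite.

## 3. Convergence of the algorithm.

Write $\partial f$ for the Clarke subdifferential. Let $\partial_rf(x)$ be the closed convex hull of the sets $\partial f(x')$ with $|x'-x|\le r$. We make the following assumptions.

**A1** The function $f$ is globally Lipschitz, and there are $\alpha,R>0$ such that $x\cdot g\ge\alpha|x|$ whenever $|x|\ge R$ and $g\in\partial f(x)$.

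**A2** The density $p$ is continuously differentiable, with bounded derivative.

Assumption A1 forces $f$ to grow linearly. It holds for any convex Lipschitz function with bounded level sets, and for any Lipschitz function after adding a large enough multiple of $\max(|x|-R,0)$. Assumption A2 implies that $p$ is bounded, and requires neither symmetry nor moments.

Each round ends with probability 1. In an endless round the stored values would either converge or tend to $-\infty$. But a success with a sufficiently small decrement has conditional probability at most $1/2$, since $p$ is bounded. So does any success from a sufficiently low stored value, since $f$ is bounded below.

The algorithm, the assumptions and our conclusions are all preserved by invertible linear changes of variable. We may therefore suppose that
$$\sum_js_js_j^T=mI.$$

Put $q=m-1$ and $\bar F(y)=\mathrm{Prob}(\xi>y)$. For $0\le r\le1$ define
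$$G(r)=2q\big(e^{(1-r^q)/q}-1\big),\qquad J(r)=m\int_0^rt^qe^{r^q-t^q}\,dt,$$
$$\Lambda(r)=mr^{q-1}\big[mG+(2+G)J'\big]+m(q-1)r^{q-2}GJ.$$
With $P_i=\prod_{j=1}^i q/(m+jq)$, let
$$\kappa=\int p(y)^2\Lambda(\bar F(y))\,dy,\qquad D=4\sum_{i\ge1}P_i\Big(1+2\sum_{j=1}^{i-1}q^{-j}\Big),\qquad \tau=\frac D{2\kappa}.\tag{3.1}$$
These constants are positive and depend only on $m$ and $p$.

We drop the level from the notation when it is fixed, and write $a=h/\sigma$. The letter $K$ and the $O$ notation denote constants that may depend on $f$, $p$ and the $s_j$, but not on the current structure. A *word* $w$ is a product of $|w|$ of the maps $R_j$. A round is *flat* if it is run with $f$ replaced by a constant.

We begin with a single round, which we treat as a perturbation of a flat one.

**Lemma 3.1.** *Assume A1 and A2. There are $a_0>0$ and $\omega<1$ for which the following hold when $a\le a_0$. Let a round start from $S=(c,\epsilon)$, accept $\nu$ reflections, and move the centroid by $\Delta$.*

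*(i) $\mathrm{Prob}(\nu\ge i)\le K\omega^i$, and the law of the final structure is within $Ka$ in total variation of its flat law.*

*(ii) $E\Delta\Delta^T=Dh^2I+O(h^2a)$.*

*(iii) $E\Delta=-aA_f(S)+O(ha^2)$, where*
$$A_f(S)=\epsilon\sum_{w,k}\gamma(w,k)\,f(x_k(wS)).\tag{3.2}$$
*The vectors $\gamma(w,k)$ do not depend on $f,h,\sigma$ or $S$. They satisfy $\sum_k\gamma(w,k)=0$ and $\sum_{|w|=i}\sum_k|\gamma(w,k)|\le K\omega^i$. For an affine function with gradient $g$, the expression (3.2) equals $\kappa hg$.*

*Proof.* Just before a reflection is tried, describe the round by the state $X=(c,\epsilon,j,y)$. Here $(c,\epsilon)$ is the current structure, $j$ is the index of the pivot, and $\sigma y$ is its stored error. Put $z=\epsilon s_j$, and $z_k=-\epsilon s_k$ for $k\ne j$. The new points are $c+2hz+hz_k$, and
$$\sum_{k\ne j}z_k=z,\qquad \sum_{k\ne j}z_kz_k^T=mI-zz^T.\tag{3.3}$$
Let $\sigma\delta_k$ be the value of $f$ at the $k$th new point minus its value at the pivot, so that $|\delta_k|\le Ka$. The reflection succeeds, with new pivot $k$ and new error $\sigma u$, with density
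$$\phi_\delta(k,u)=\mathbf 1\{u+\delta_k<y\}\,p(u)\prod_{i\ne j,k}\bar F(u+\delta_k-\delta_i).$$
This defines a sub-Markov kernel $Q$. The law $\mu$ of the first state is given by the same formula with no indicator, no excluded index $j$, and $\sigma\delta_k=f(x_k(S))-f(c)$. Write $Q_0,\mu_0$ for the flat versions, in which $\delta=0$.

Since $p$ is bounded, $\mu-\mu_0$ and $(Q-Q_0)(X,\cdot)$ have total variation at most $Ka$. Two consecutive flat successes require the minimum of one batch of $q$ errors to be below that of the previous batch. Thus $Q_0^2$ has mass at most $1/2$, and $Q^2$ has mass at most $3/4$ if $a_0$ is small. Hence $Q^i$ and $Q_0^i$ have mass at most $K\omega^i$ for some $\omega<1$, and telescoping gives
$$\|\mu Q^i-\mu_0Q_0^i\|\le Ka(i+1)\omega^i.\tag{3.4}$$
This proves (i). Since $|\Delta|\le Kh\nu$, it also reduces (ii) to the flat case.

In a flat round the successive pivot indices are independent of the batch minima. The first index is uniform, and each later one is uniform among the $q$ indices different from its predecessor. The event $\nu\ge i$ says that the minima of batches of sizes $m,q,\dots,q$ decrease $i$ times, and this has probability $P_i$. If $z^{(i)}$ is the value of $z$ at the $i$th attempt, counted from 0, then (3.3) gives $E[z^{(i+1)}\mid z^{(0)},\dots,z^{(i)}]=z^{(i)}/q$. Therefore $Ez^{(i)}z^{(i')T}=q^{-|i-i'|}I$. As $\Delta=2h\sum_{i<\nu}z^{(i)}$, we obtain (ii).

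For (iii), let $V(X)=c+hG(\bar F(y))z$, and let $V$ equal the centroid once the round has ended. Put
$$\Psi(X,\delta)=\sum_{k\ne j}\int\phi_\delta(k,u)\big[2z+G(\bar F(u))z_k\big]\,du.$$
The expected change of $V$ in one attempt is $h[\Psi(X,\delta)-G(\bar F(y))z]$. Now $G'=-r^{q-1}(2q+G)$ and $G(1)=0$, so $\Psi(X,0)=G(\bar F(y))z$. Similarly, the expected value of $V$ at the first state is $c+h\Psi_0(\delta)$, where
$$\Psi_0(\delta)=\sum_k\epsilon s_k\int\phi_\delta(k,u)G(\bar F(u))\,du,\qquad\Psi_0(0)=0.$$
Consequently
$$E\Delta=h\Psi_0(\delta)+h\sum_{i\ge0}\int\big[\Psi(X,\delta)-\Psi(X,0)\big]\,d(\mu Q^i).\tag{3.5}$$

By A2, $\Psi$ and $\Psi_0$ have bounded first and second derivatives in $\delta$. Writing $G$ for $G\circ\bar F$, their linear parts at zero are, respectively,
$$-p(y)\bar F(y)^{q-1}\sum_{k\ne j}\delta_k\big(2z+G(y)z_k\big)-\Big(\int_{-\infty}^yp^2\bar F^{q-2}G\Big)\sum_{k,i\ne j}(\delta_k-\delta_i)z_k$$
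and
$$-\Big(\int p^2\bar F^{q-1}G\Big)\sum_{k,i}(\delta_k-\delta_i)\,\epsilon s_k.$$
The second term of the first expression is absent if $q=1$.

Substitute these linear parts in (3.5), and replace $\mu Q^i$ by $\mu_0Q_0^i$. By (3.4) the total error is $O(ha^2)$. Each remaining term involves only differences of $f$ within one structure $wS$, and its coefficient changes sign with the initial orientation. This gives (3.2) and the stated properties of $\gamma$.

It remains to evaluate (3.2) for an affine function. Then $\delta_k=a\,g\cdot(z+z_k)$, and (3.3) yields
$$\sum_k\delta_k=am\,g\cdot z,\qquad\sum_k\delta_kz_k=amg,\qquad\sum_{k,i}(\delta_k-\delta_i)z_k=am\big(qg-(g\cdot z)z\big).$$
The double sum in the linear part of $\Psi_0$ is $am^2g$. In a flat round $j$ is uniform and independent of $y$, so $(g\cdot z)z$ averages to $g$.

The expected number of flat attempts with stored error above $\sigma y$, as a function of $r=\bar F(y)$, vanishes at 0 and satisfies $J'=mr^q+qr^{q-1}J$. The two terms count the first pivot and the later ones. This expected number is therefore the function $J$ defined above. Adding the contributions, the linearization of (3.5) is
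$$-hag\int p^2\Big(m^2\bar F^{q-1}G+m\bar F^{q-1}(2+G)J'+m(q-1)\bar F^{q-2}GJ\Big)=-\kappa hag,$$
where $G$, $J$ and $J'$ are evaluated at $\bar F$. ☐

For a nonsmooth function, $A_f(S)/(\kappa h)$ need not be close to a subgradient. The next lemma shows that its average over many rounds is. We take $a_0\le1/4$, set
$$M=\lfloor a^{-1/2}\rfloor,\qquad\rho=M^{1/4}h,$$
and call $M$ consecutive rounds a *block*. Let $f_r$ denote the convolution of $f$ with a standard smooth mollifier supported in the ball of radius $r$. Then
$$|f-f_r|\le Kr,\qquad|\nabla^2f_r|\le K/r,\qquad\nabla f_r(x)\in\partial_rf(x).$$
The proof uses an entropy estimate for random walks that goes back to Kaimanovich & Vershik (1983); see also Benjamini, Duminil-Copin, Kozma & Yadin (2015).

**Lemma 3.2.** *Assume A1, A2 and $a\le a_0$. Let $c_0,\dots,c_M$ be the centroids during a block, and let $Y=c_M-c_0$. For any initial structure,*
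$$EY=-\kappa ha\sum_{t<M}E\nabla f_\rho(c_t)+O(Mha^{11/10}),\tag{3.6}$$
*and*
$$E\exp\big(\lambda\cdot(Y-EY)\big)\le\exp(KMh^2|\lambda|^2)\quad\text{if }h|\lambda|\le1/K.\tag{3.7}$$

*Proof.* Write $f=f_\rho+\tilde f$, and let $S_t$ be the structure after $t$ rounds. Lemma 3.1(iii) and Taylor's theorem give
$$A_{f_\rho}(S_t)=\kappa h\nabla f_\rho(c_t)+O(h^2/\rho).$$
The function $\tilde f$ is Lipschitz uniformly in $\rho$, so $|A_{\tilde f}|\le Kh$. By Lemma 3.1(i), computing $EA_{\tilde f}(S_t)$ under the flat law therefore causes an error of at most $KhMa$.

Under the flat law $S_{t+1}=w_tS_t$, where the words $w_t$ are independent and identically distributed. The empty word and each single letter have positive probability. Let $d_t$ be the largest, over $k$, of the total variation distances between the laws of $S_t$ and $R_kS_t$.

Words act as bijections. Hence the increase in Shannon entropy, $H(S_{t+1})-H(S_t)$, equals the mutual information of $S_{t+1}$ and $w_t$. This is the average over $w$ of the relative entropy of the law of $wS_t$ with respect to that of $S_{t+1}$. Pinsker's inequality, applied to the empty word and the single letters, gives
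$$d_t^2\le K\big(H(S_{t+1})-H(S_t)\big).$$
Also $S_M$ is determined by its orientation and by the integers $k_j$ in $c_M=c_0+2h\sum k_js_j$, which we may choose with $E|k_j|\le KM$. Thus $H(S_M)\le K\log M$, and
$$\sum_{t<M}d_t\le K\sqrt{M\log M}.\tag{3.8}$$

Now consider one term $\psi(S)=\epsilon\tilde f(x_k(wS))$ of (3.2), and put $\iota=w^{-1}R_kw$. This map reverses the orientation and preserves $x_k(wS)$, so
$$\psi(\iota S)=-\psi(S).$$
It is a product of $2|w|+1$ reflections, so the laws of $S_t$ and $\iota S_t$ are within $(2|w|+1)d_t$. Hence $|E\psi(S_t)|\le K\rho(2|w|+1)d_t$. Summing against the coefficients $\gamma$, we find that $|EA_{\tilde f}(S_t)|\le K\rho d_t$ under the flat law.

Together with (3.8), these estimates bound the error in (3.6) by
$$KMha\big(a+M^{-1/4}+Ma+M^{-1/4}\sqrt{\log M}\big)\le KMha^{11/10}.$$

For (3.7), let $m_t$ be the conditional mean of the displacement $\Delta_t$ in round $t$, so that $|m_t|\le Kha$. By Lemma 3.1(i), the conditional expectation of $e^{\lambda\cdot(\Delta_t-m_t)}$ is at most $e^{Kh^2|\lambda|^2}$ when $h|\lambda|$ is small. The variable $\sum(m_t-Em_t)$ has mean zero and is bounded by $KMha\le K\sqrt M\,h$. Hoeffding's lemma and the Cauchy–Schwarz inequality complete the proof. ☐

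Suppose now that the $\sigma_l$ are bounded and $h_l/\sigma_l\to0$. Then $\rho\le Mh\le\sqrt{h\sigma}\to0$, and $E|c_t-c_0|\le KMh$. Markov's inequality turns (3.6) into
$$EY=-\theta\,(g+o(1)),\qquad\theta=\kappa Mh^2/\sigma,\qquad g\in\partial_{o(1)}f(c_0),\tag{3.9}$$
uniformly in the initial structure as $l\to\infty$.

We divide each late level into complete blocks and a *remainder*, consisting of fewer than $M$ rounds and the contraction. The expected length of the path of the centroid during the remainder is $O(Mh)=O(\sqrt{h_l})$, which is summable over $l$.

The next lemma identifies the motion when the noise is fixed. At points where $f$ is not differentiable, we take $\nabla f$ to be the shortest element of $\partial f$.

**Lemma 3.3.** *Assume A1 and A2, and fix $\sigma$. Run rounds of size $h$ without contraction, and put $X^h(t)=c_{\lfloor t/(Dh^2)\rfloor}$. If $X^h(0)$ converges in distribution as $h\to0$, then $X^h$ converges in distribution, on bounded time intervals, to the weak solution of*
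$$dX=dW-\frac1{2\tau\sigma}\nabla f(X)\,dt,\tag{3.10}$$
*where $W$ is a standard Brownian motion.*

*Proof.* Constants may here depend on $\sigma$. Let $W^h$ be the sum of the centered displacements, on the same time scale, and define $\mathcal E^h$ by
$$X^h(t)=X^h(0)+W^h(t)-\frac1{2\tau\sigma}\int_0^t\nabla f_\rho(X^h(u))\,du+\mathcal E^h(t).$$
By Lemma 3.1 and the martingale central limit theorem (Ethier & Kurtz 1986, Chapter 7), $W^h$ converges to Brownian motion.

Over a block, $\mathcal E^h$ varies by at most $KMh^2$. By (3.6) and the identity $\kappa ha=Dh^2/(2\tau\sigma)$, its increment has conditional mean $o(Mh^2)$. A bounded time interval contains $O(1/(Mh^2))$ blocks, so Doob's inequality shows that $\mathcal E^h\to0$ uniformly in probability. Hence $(X^h,W^h)$ is tight. Any limit $(X,W)$ is continuous, and $W$ is a Brownian motion in the joint filtration.

To identify the drift we show that $X^h$ does not concentrate on small sets. Let $0\le\psi\le K$ have Lipschitz constant at most $K/\rho$. We claim that, for fixed $0<s\le1$ and all $u\ge s$,
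$$E\psi(X^h(u))\le K\Big(\sqrt s+s^{-n/2}\int\psi\Big)+o(1)\qquad(h\to0).\tag{3.11}$$
Let $H_t$ be the Brownian semigroup. The first three derivatives of $H_t\psi$ are bounded by $Kt^{-1/2}$, $K\rho^{-1}t^{-1/2}$ and $K\rho^{-1}t^{-1}$. A round has mean $O(h^2)$, second moment $Dh^2I+O(h^3)$ and third absolute moment $O(h^3)$. By Taylor's theorem, replacing one round by a Brownian increment of duration $Dh^2$ changes the expectation of $H_t\psi$ by at most
$$K\big(h^2t^{-1/2}+h^3\rho^{-1}t^{-1/2}+h^3\rho^{-1}t^{-1}\big).$$
First replace $\psi$ by $H_{Dh^2}\psi$, at a cost of $Kh/\rho$. Then replace the last $\lfloor s/(Dh^2)\rfloor$ rounds one at a time, working backwards. The total cost is at most
$$K\sqrt s+K(h/\rho)\log(1/h).$$
The second term tends to zero, because $h/\rho$ is of order $h^{1/8}$. Since $H_t\psi\le Ks^{-n/2}\int\psi$ for $t\ge s$, we have (3.11).

Apply (3.11) to $\psi=\chi|\nabla f_\rho-\nabla f_\eta|$, where $\eta>0$ is fixed and $\chi$ is a compactly supported smooth cutoff. Mollified gradients converge boundedly to $\nabla f$ almost everywhere. Let $h\to0$, then $\eta\to0$, then $s\to0$, and use tightness to remove the cutoff. This gives
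$$\lim_{\eta\to0}\limsup_{h\to0}E\int_0^t|\nabla f_\rho-\nabla f_\eta|(X^h(u))\,du=0.\tag{3.12}$$

For fixed Lipschitz $\psi$ with values in $[0,1]$, the bound (3.11) passes to $X$, and it extends by monotone convergence to indicators of open sets. So $X(u)$ has a density for every $u>0$, and $\int_0^t\nabla f_\eta(X)\,du\to\int_0^t\nabla f(X)\,du$. As $\nabla f_\eta$ is continuous, (3.12) now shows that $X$ solves (3.10). The drift is bounded, so the solution is unique in law by Girsanov's theorem. ☐

We can now describe the algorithm when there is no control over the noise.

**Theorem 3.4.** *Assume A1 and A2. Suppose that $\sigma_l=\sigma$ for all $l$, and that $4^{-l}N_l\to\infty$. Then the pivot at the $l$th contraction converges in distribution to the law $\pi$ with density proportional to*
$$\exp\Big(-\frac{f(x)}{\tau\sigma}\Big),$$
*where $\tau$ is given by (3.1).*

*Proof.* We may condition on the structure at the start of a sufficiently late level. We first prove tightness. For $0<\lambda\le1$ let $\Phi(x)=\exp\sqrt{1+\lambda^2|x|^2}$. Then $|\nabla^2\Phi|\le2\lambda^2\Phi$ and $\Phi(x+y)\le\Phi(x)e^{\lambda|y|}$.

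For a block starting at $x$, (3.7) implies $E|Y|^2e^{|Y|}\le KMh^2$. By (3.9), A1 and Taylor's theorem, for $x$ outside a ball depending on $\lambda$,
$$E\Phi(x+Y)\le\Phi(x)\Big(1-\frac{\kappa\alpha}{2\sigma}\lambda Mh^2+K\lambda^2Mh^2\Big).$$
Inside the ball the expected increase is $O(Mh^2)$. Fixing $\lambda$ small, we obtain $b>0$ such that, for all $x$,
$$E\Phi(x+Y)\le(1-bMh^2)\Phi(x)+KMh^2.$$
By Lemma 3.1(i), the remainder of level $l$ multiplies $E\Phi$ by at most $\exp(K\sqrt{h_l})$. The product of these factors is finite, so $E\Phi$ is bounded over all block boundaries.

Next consider (3.10). For a bounded Borel drift with the inward component supplied by A1, the transition laws converge in total variation to a unique invariant law, uniformly over starting points in compact sets (Veretennikov 1997). This law is $\pi$. Indeed the Gibbs density is invariant when $f$ is replaced by the smooth function $f_\eta$. As $\eta\to0$, these densities converge in $L^1$, and the transition laws converge in total variation by Girsanov's theorem.

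Fix $T$. Since $h_l^2N_l\to\infty$, each late level has a last block boundary that is followed by at least $T/(Dh_l^2)$ rounds of that level. Apply Lemma 3.3 from this boundary, along subsequences. The pivot is within $O(h_l)$ of the centroid. So every subsequential limit of its law is the law at time $T$ of a solution of (3.10), whose initial law lies in a tight family independent of $T$. Letting $T\to\infty$ identifies the limit as $\pi$. ☐

As $\sigma\to0$, the law $\pi$ concentrates near the global minimizers. A fixed noise level therefore suffices for any prescribed accuracy and confidence. For convex $f$, integration by parts gives the familiar bound $\int f\,d\pi-\min f\le n\tau\sigma$ (compare Kalai & Vempala 2006).

To obtain convergence with probability 1 we let the noise decrease. Put
$$\Theta_l=\sum_{j\le l}\frac{N_jh_j^2}{\sigma_j}.$$

**Theorem 3.5.** *Assume A1 and A2, and let $f$ be convex or semialgebraic. Suppose that $\sigma_l$ is nonincreasing, and that*
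$$h_l/\sigma_l\to0,\qquad\Theta_l\to\infty,\qquad\sigma_l\log\Theta_l\to0.\tag{3.13}$$
*Then with probability 1 the sequence of all pivots is bounded, their function values converge, and every cluster point $v^*$ satisfies $0\in\partial f(v^*)$.*

*Proof.* Number the complete blocks from some late level onwards. Let block $b$ start at the centroid $x_b$, let $\theta_b$ be as in (3.9), and put $t_b=\sum_{b'<b}\theta_{b'}$. Then $\theta_b\to0$. The sum of the $\theta_b$ up to the end of level $l$ is $\kappa\Theta_l-O(1)$, so $t_b\to\infty$. By (3.9),
$$x_{b+1}-x_b=-\theta_b(g_b+o(1))+U_b+Z_b,\qquad g_b\in\partial_{o(1)}f(x_b).\tag{3.14}$$
Here $U_b$ is the centered displacement of the block, and $Z_b$ is the displacement in any remainders before the next block. We have seen that $\sum|Z_b|<\infty$ with probability 1.

Consider the blocks with $j\le t_b<j+1$, and let $\sigma_{(j)}$ be the noise scale of the first of them. Their level satisfies $\kappa\Theta_l\ge j$, so $\sigma_{(j)}\log j\to0$. By (3.7), the conditional expectation of $e^{\lambda\cdot U_b}$ is at most $\exp(K\sigma_{(j)}\theta_b|\lambda|^2)$. Fix $\eta>0$ and take $|\lambda|$ to be a small multiple of $\eta/\sigma_{(j)}$. This is allowed for large $j$, because $h_l/\sigma_l\to0$.

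Doob's inequality then bounds the probability that some partial sum of these $U_b$ exceeds $\eta$ in norm by
$$2n\exp\big(-\eta^2/(K\sigma_{(j)})\big).$$
This is summable in $j$. So with probability 1 the partial sums of $U_b+Z_b$ over time intervals of any fixed length tend uniformly to zero. We work on this event.

Let $x(t)$ be the piecewise affine path with $x(t_b)=x_b$. For large $t$ it moves at most $K$ during $[t,t+1]$. If $|x(t)|$ is large enough, A1 and (3.14) give
$$x(t)\cdot\big(x(t+1)-x(t)\big)\le-\tfrac\alpha2|x(t)|,$$
and hence $|x(t+1)|<|x(t)|$. Thus the path is bounded.

By upper semicontinuity of $\partial f$, the distance from $(x_b,g_b)$ to the graph of $\partial f$ now tends to zero. Therefore $x(t)$ is a bounded perturbed solution of
$$\dot x\in-\partial f(x)\tag{3.15}$$
in the sense of Benaïm, Hofbauer & Sorin (2005). Their Theorem 3.6 and Proposition 3.27 give the following. Suppose a continuous function is nonincreasing along solutions, decreases strictly from every starting point outside a set $\Sigma$, and maps $\Sigma$ to a set with empty interior. Then the limit set of a bounded perturbed solution lies in $\Sigma$, and the function is constant on it.

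Take the function to be $f$, and $\Sigma$ to be the closed set of Clarke stationary points. For convex or semialgebraic Lipschitz $f$, every solution of (3.15) satisfies
$$\frac d{dt}f(x(t))=-\operatorname{dist}\big(0,\partial f(x(t))\big)^2$$
almost everywhere (Davis, Drusvyatskiy, Kakade & Lee 2020, Section 5). The set $f(\Sigma)$ is a single point in the convex case, and is finite in the semialgebraic case (Bolte, Daniilidis, Lewis & Shiota 2007). The conclusions therefore hold for the $x_b$.

Finally we pass to the pivots. By Lemma 3.1(i), the probability that the path of the centroid within a block has length above $\eta$ is at most $K^Me^{-\eta/(Kh)}$, and $M=o(1/h)$. The number of blocks at level $l$ is at most
$$N_l\le4^l\sigma_l\Theta_l=e^{o(1/h_l)}.$$
By the Borel–Cantelli lemma these lengths tend to zero, as do those of the remainders. Hence each pivot is within $o(1)$ of the corresponding $x_b$. ☐

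For example, (3.13) holds with $\sigma_l=1/(l+1)$ and $N_l=4^l$. More generally, let $\sigma_l$ be any sequence decreasing to zero with $h_l/\sigma_l\to0$. Choose $u_l\ge0$ with $\sum u_l=\infty$ and $\sum_{j\le l}u_j\le1/\sigma_l$, and put $N_l=1+\lfloor4^l\sigma_lu_l\rfloor$. Then $\Theta_l\to\infty$ and $\Theta_l\le1/\sigma_l+O(1)$, so (3.13) holds. For Normal errors controlled by averaging, the number of replications may thus grow arbitrarily slowly.

## 4. Examples.

We first show that the conclusion of Theorem 3.5 can be lost by making the evaluations more accurate.

**Proposition 4.1.** *Let $n\ge2$, and let $s_1,\dots,s_m$ be as in section 2. There are a convex function satisfying A1 and an initial structure with the following property. Suppose that $\log N_l=O(l)$, and that either there is no noise, or the noise is Normal with $\sigma_l=O(h_l^{1+k_2})$ for some $k_2>0$. Then with positive probability every pivot is the same non-stationary point.*

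*Proof.* Choose a unit vector $e$ that is parallel to none of the vectors $s_k-s_1$, $k\ne1$, and put
$$f(x)=B\,|x-(e\cdot x)e|+|e\cdot x-1|.$$
The unique minimizer is $e$. For large enough $B$,
$$f\big(t(s_k-s_1)\big)\ge f(0)+|t|\qquad(t\in\mathbb R,\ k\ne1).$$
Start with $x_1(S)=0$. If the $2m-1$ errors in a round at level $l$ are all smaller than $h_l/2$ in magnitude, then the pivot is 0 and the reflection fails. Contraction about 0 preserves this situation.

Without noise this happens in every round. With Normal noise, one error is too large with probability $\beta_l<1$, where $\beta_l\le2\exp(-h_l^2/8\sigma_l^2)$. Since $\sum N_l\beta_l<\infty$, the product $\prod_l(1-\beta_l)^{(2m-1)N_l}$ is positive. ☐

No reflection succeeds on this event, so no expansion would be tried. The example therefore applies also to the original algorithm with its basic contraction. Now keep the same function and initial structure, and take $N_l=4^l$. With exact evaluations the pivot never leaves 0. With Normal noise of standard deviation $1/(l+1)$, it converges to $e$ with probability 1.

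We turn to the size of the temperature. For $m=2$, formula (3.1) gives $\Lambda\equiv8(e-1)$ and $D=4(17-6e)$, where $e$ is now the base of natural logarithms. Hence
$$\tau=\frac{17-6e}{4(e-1)\int p^2},$$
which is about $0.356$ for standard Normal errors. The next result describes the effect of using more points.

**Proposition 4.2.** *Under A2, $1/\tau$ lies between absolute constant multiples of $m^2\int p^2\bar F^{m-2}$. In particular $\tau$ is of order $(\log m)^{-1/2}$ for Normal errors, and of order $m$ for Cauchy errors.*

*Proof.* We have $P_1\ge1/3$ and $P_i\le1/(i+1)!$, so $D$ lies between positive absolute constants. The definitions give
$$2(1-r^q)\le G\le2(e-1),\qquad0\le J\le er^m,\qquad mr^q\le J'\le(1+e)mr^q.$$
Thus $2m^2r^{m-2}\le\Lambda(r)\le Km^2r^{m-2}$ with $K$ absolute, which proves the first assertion.

For Normal errors, integration by parts shows that $m(m-1)\int p^2\bar F^{m-2}$ is the expected maximum of $m$ errors. This is of order $\sqrt{\log m}$. For Cauchy errors,
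$$\int p^2\bar F^{m-2}=\frac1\pi\int_0^1r^{m-2}\sin^2(\pi r)\,dr,$$
which is of order $m^{-3}$. ☐

With Normal errors, enlarging the structure is therefore a poor way to lower the temperature, since averaging $k$ replications divides it by $\sqrt k$. With Cauchy errors, a very large structure raises it.

## 5. Discussion and Conclusions.

When contraction is suitably delayed, the Anderson–Ferris algorithm does not need the noise to be small relative to the step size. It is the scale of the noise itself that determines the limiting accuracy, through the temperature $\tau\sigma$. Large relative noise also spreads the search over many structure widths, and the reflections then average its finite differences into a subgradient. This is why one fixed simplex is enough for the nonsmooth functions of Theorem 3.5.

The results have several limitations. They concern the algorithm with delayed contraction, a fixed shape of structure and no expansions. They assume a globally Lipschitz objective and a noise law that is the same at all points. They give no rate of convergence, and in the nonconvex case Theorem 3.5 gives stationarity only.

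It would be useful to have a rule that chooses the delays $N_l$ from the observed values. It also remains to find, for a given sequence of delays, the least noise that carries the search past every non-stationary kink. For $N_l=4^l$ and Normal errors, $\sigma_l=O(h_l^{1+k_2})$ is too little, while any nonincreasing sequence with $\sigma_l/h_l\to\infty$ that satisfies (3.13) is enough for the functions of Theorem 3.5.
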